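# Efficiency bounds for additive and multiplicative hazard functions without a joint covariate density

Claude

*Autonomous unpublished manuscript*

We determine when a component of an additive or multiplicative marker-dependent hazard can be estimated as accurately as if the other components were known. No joint density is assumed for time and the markers. We assume twice continuously differentiable components, univariate exposure densities bounded above and below, and stable identification. Among regular estimators, the oracle variance is attainable at almost every point if and only if no bivariate exposure measure involving the component gives mass to a set of finite length. When all such mass lies on smooth curves, the efficiency bound is the oracle variance times the Green function of an explicit graph, and we construct an estimator that attains it. For markers shared by finitely many groups, with trajectories containing a Gaussian perturbation of finite smoothness, we find an almost sure threshold in terms of the shares of information carried by single crossings of a level. If the largest shares sum to less than one, identification is stable and the bound is finite. If the smallest shares sum to one or more, no regular estimator exists.

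*Key words and phrases.* Additive model, backfitting, concurvity, counting process, oracle efficiency, proportional hazards.

**1. Introduction.** Let an individual with marker process $Z=(Z_1,\dots,Z_d)$ have hazard $\alpha(t,Z(t))$, and write $(x_0,\dots,x_d)$ for time and markers together. A standard way to avoid the curse of dimensionality is to assume that

$$\alpha=\Psi(g),\qquad g(x_0,\dots,x_d)=g_*+\sum_{j=0}^d g_j(x_j), \tag{1}$$

where $\Psi$ is the identity (the additive model) or the exponential (the multiplicative model).

Linton, Nielsen and van de Geer (2003) measured estimators of $g_j$ against an oracle who knows the other components. They reached the oracle's variance by marginal integration and one backfitting step. Smooth backfitting needs less smoothness; see Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) and Bischofberger, Hiabu, Mammen and Nielsen (2023). For regression the oracle principle is established in Mammen, Linton and Nielsen (1999), Horowitz, Klemelä and Mammen (2006) and Wahl (2014). These results on the asymptotic variance all require a joint density for at least each pair of coordinates. Oracle rates, without the constant, follow from a bound on the angle between the component spaces; see van de Geer and Muro (2015).

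With time-varying markers a joint density is a substantive restriction. Each individual traces a curve, and the curves of different individuals often coincide. The inhabitants of a city share its pollution level, the patients in a trial arm share a dose schedule, and people disabled on the same date share a duration clock. Part or all of the exposure is then one-dimensional, however large the sample. We ask whether the oracle is still the right standard, and what replaces it if it is not.

Our first two results assume that the components are stably identified and that the univariate exposures are bounded above and below. Theorem 1 gives a necessary and sufficient condition for a regular estimator to have the oracle variance. The condition is geometric and much weaker than absolute continuity. Theorem 2 gives the exact bound when the one-dimensional part of the exposure lies on smooth curves. Shared curves tie values of different coordinates into a graph, and the oracle variance is multiplied by the Green function of that graph. The same construction gives an efficient estimator in both theorems.

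Theorem 3 treats the extreme case in which all the exposure lies on finitely many trajectories. Here stable identification is itself in doubt. For trajectories with an arbitrarily small Gaussian component of finite smoothness, observed away from their turning points, we prove it under a condition on how often each level is crossed. We also bound the Green function from both sides. For $s\ge d+2$ equally informative crossings of every level, both bounds give the relative efficiency $1-d/(s-1)$. For $s\le d+1$ the efficiency is zero.

Several ideas come from elsewhere. Variances in finite two-way layouts have long been related to electrical networks [Tjur (1991), Jochmans and Weidner (2019)]. Our estimator combines a series pilot, as in Horowitz and Mammen (2004), with a regularized Riesz representer, as in Chernozhukov, Newey and Singh (2022). For one shared marker, stable identification is an expansion property of monotone maps. Bourgain and Yehudayoff (2013) and Boutonnet, Ioana and Salehi Golsefidy (2017) prove such properties for algebraic Möbius maps, working one frequency band at a time. DeWitt and Dolgopyat (2025) obtain essential spectral gaps for certain volume preserving maps in higher dimensions. Our comparison with a tree follows the pattern of Bordenave and Collins (2019). The exclusion of neighborhoods with two cycles is used by Mohanty, O'Donnell and Paredes (2020), and the block matrices in Lemma 7 are those of Buchholz (1999). All proofs are in the Appendix.

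**2. The model.**

2.1. *The counting process formulation.* We observe independent copies $(N_i,Y_i,Z_i)$, $i=1,\dots,n$, on $[0,1]$. The at-risk indicator $Y_i$ and the marker $Z_i$ are predictable. With $X_i(t)=(t,Z_i(t))$, the counting process $N_i$ has intensity $\alpha(X_i(t))Y_i(t)$, and $M_i$ is the associated martingale.

Estimation takes place on a fixed compact rectangle $I=I_0\times\dots\times I_d$. Events and time at risk outside $I$ are not counted. The exposure measure is

$$\nu(B)=E\int_0^1 1\{X_i(t)\in B\}Y_i(t)\,dt .$$

2.2. *Separable models and estimands.* We assume (1) on $I$, with $\int_{I_j}g_j=0$. Put $\omega=\Psi'(g)/\Psi(g)$ and define the information measure $d\mu=\omega^2\alpha\,d\nu$. This is $d\nu/\alpha$ in the additive model and $\alpha\,d\nu$ in the multiplicative model. Its univariate marginal densities are written $\mu_j$, its bivariate marginal measures $\mu_{jl}$, and the inner product of $L_2(\mu)$ is $\langle\cdot,\cdot\rangle_\mu$.

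Let $k$ be a symmetric, twice continuously differentiable density that is positive on $(-1,1)$ and zero elsewhere. Let $k_b=k(\cdot/b)/b$, with $b$ a fixed multiple of $n^{-1/5}$. Fix $j$ and an interior point $x$ of $I_j$. For an additive function $f=\sum_l f_l$, put

$$L_b(f)=\int k_b(x-s)f_j(s)\,ds-|I_j|^{-1}\int_{I_j}f_j .$$

Then $L_b(g)$ is $g_j(x)$ plus the usual bias $\tfrac12b^2g_j''(x)\int u^2k(u)\,du+o(b^2)$.

2.3. *Regular estimators and the oracle.* Variances can only be compared between estimators with the same bias. A *local perturbation* is a sequence of additive functions $f_n$ whose components are bounded in $C^2$ and are $O(n^{-1/2})$ in $L_2$. Let $P_{n,f_n}$ be obtained by changing the hazard to $\Psi(g+f_n)$ through the counting process likelihood ratio [Andersen, Borgan, Gill and Keiding (1993), Section II.7].

An estimator $\widehat g_j(x)$ is *regular* if $(nb)^{1/2}\{\widehat g_j(x)-L_b(g+f_n)\}$ has the same limit law under $P_{n,f_n}$ for every local perturbation. The oracle variance is

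$$V_j^o(x)=\|k\|_2^2/\mu_j(x).$$

Apart from the normalization, and the log scale in the multiplicative case, this is (20) of Linton, Nielsen and van de Geer (2003).

**3. Estimation.** Let $\mathcal S_h$ be the space of additive functions whose components are linear splines on equal cells of length asymptotic to $h$. The estimator has two tuning constants, a large $K$ and a small $\varepsilon$. Set $h=b/K$, and let $\Pi$ be the orthogonal projection onto $\mathcal S_h$ for Lebesgue measure on $I$. Divide the sample into two parts of size $\lceil\varepsilon n\rceil$ and a main part of size $n_3$.

On the first part, compute the pilot $\widetilde g\in\mathcal S_{h_0}$, $h_0=n^{-3/10}$, by solving

$$\sum_i\int f(X_i)\{dN_i-\Psi(\widetilde g(X_i))Y_i\,dt\}=0\qquad\text{for all }f\in\mathcal S_{h_0}. \tag{2}$$

Put $\bar g=\Pi\widetilde g$, and let $\bar\alpha$ and $\bar\omega$ be the corresponding estimates of $\alpha$ and $\omega$.

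On the second part, form $\widehat\mu$ by weighting the empirical exposure with $\omega^2\alpha$, estimated from that part's own pilot. Let $\widehat\varphi$ minimize

$$\tfrac12\int f^2\,d\widehat\mu-L_b(f)\qquad\text{over } f=\sum_lf_l\in\mathcal S_h\text{ with }\sum_l\int|f_l|\le K. \tag{3}$$

Finally, summing over the main part, put

$$\widehat g_j(x)=L_b(\bar g)+\frac1{n_3}\sum_i\int(\widehat\varphi\,\bar\omega)(X_i)\{dN_i-\bar\alpha(X_i)Y_i\,dt\}. \tag{4}$$

When the exposure has a bounded density, $\widehat\varphi$ is asymptotically $k_b(x-\cdot)/\mu_j(x)$, and (4) is one kernel backfitting step. In general $\widehat\varphi$ also has bumps at other values of all the coordinates, and (3) finds them from the data.

**4. Asymptotic properties.** We use the following conditions.

(A1) Each $g_l$ is twice continuously differentiable, and $\inf_I\alpha>0$.

(A2) Each $\mu_l$ exists and is bounded away from zero and infinity on $I_l$.

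(A3) For some $\kappa>0$, every additive $f$ satisfies $\int f^2\,d\mu\ge\kappa\int_If^2\,dx$.

Condition (A3) is what we mean by stable identification. It excludes exact and approximate concurvity in the sense of Buja, Hastie and Tibshirani (1989). It holds, for example, if some part of the exposure has a density bounded below on $I$, whatever the rest may be. By length we mean one-dimensional Hausdorff measure.

THEOREM 1. *Suppose that* (A1)–(A3) *hold, and let $x$ be a Lebesgue point of $\mu_j$. A regular estimator with limit law $N(0,V_j^o(x))$ exists if and only if*

$$\lim_{b\downarrow0}\ \frac1b\sup_y\mu_{jl}\big([x-b,x+b]\times[y-b,y+b]\big)=0\qquad\text{for all }l\ne j. \tag{5}$$

*In that case* (4) *is such an estimator for suitable sequences $K_n\to\infty$ and $\varepsilon_n\to0$. Otherwise every regular estimator has a strictly larger asymptotic variance. Condition* (5) *holds for almost every $x$ if and only if no $\mu_{jl}$, $l\neq j$, gives mass to a set of finite length.*

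To describe the loss, write $\mu_{jl}=\mu^1_{jl}+\mu^0_{jl}$, where $\mu_{jl}^1$ is carried by countably many sets of finite length and $\mu^0_{jl}$ vanishes on all such sets.

(A4) For every pair of coordinates, $\mu^1_{jl}$ is carried by countably many $C^1$ curves.

This is automatic for a pair with a density. It is also automatic if the paths of the pair are $C^1$ and its two coordinates do not rest simultaneously for a positive time. Indeed, a set of finite length splits into a part covered by countably many $C^1$ curves and a part that meets every such curve in length zero, and the second part receives no exposure. For such paths Fubini's theorem shows that $\mu^1_{jl}\neq0$ exactly when, with positive probability, the curves traced in the $(j,l)$ plane by two independent individuals at risk overlap in positive length.

Call a pair $v=(j,x)$ a *value*. Under (A2) and (A4) we can write $\mu^1_{jl}(dx,dy)=\mu_j(x)\,dx\,p(x,dy)$ with $p(x,\cdot)$ purely atomic. Let $p(v,v')$ be its atom at $v'=(l,y)$, and define

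$$R(v,v')=\{p(v,v')\,p(v',v)\}^{1/2},$$

with $R=0$ between values of the same coordinate. Two values are *tied* if $R(v,v')>0$. Let $\mathcal C(o)$ be the countable set of values reached from $o=(j,x)$ through ties, and put

$$G_j(x)=\sup_\theta\frac{\theta_o^2}{\langle\theta,(\mathrm{Id}+R)\theta\rangle}, \tag{6}$$

where $\theta$ runs over finitely supported vectors on $\mathcal C(o)$. When $\mathrm{Id}+R$ is invertible, $G_j(x)$ is a diagonal entry of the inverse, that is, a Green function. It equals one if $o$ has no ties and exceeds one otherwise.

THEOREM 2. *Suppose that* (A1), (A2) *and* (A4) *hold. The following is true for almost every $x$.*

(a) *The limit law of any regular estimator is the convolution of $N(0,V_j^o(x)G_j(x))$ with another law. If $G_j(x)=\infty$, there is no regular estimator.*

(b) *If* (A3) *also holds, then $G_j(x)<\infty$, and for suitable $K_n\to\infty$ and $\varepsilon_n\to0$ the estimator* (4) *is regular with limit law $N(0,V_j^o(x)G_j(x))$.*

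In both theorems the tuning sequences must change slowly, at a speed that may depend on the underlying distribution and on $x$. We do not give a rule for choosing them.

As an example, let $Z(t)=t-Z_0$ be the time since the onset of disability, and assume (A1)–(A3). If $Z_0$ has no atoms, the oracle variance is attained almost everywhere, even if the law of $Z_0$ is singular. Suppose instead that $Z_0$ has one atom, which supplies a fraction $\pi_0$ of the information at time $t$ and a fraction $\pi_1$ at the corresponding duration. Then $G_0(t)=1/(1-\pi_0\pi_1)$.

**5. Markers shared by groups.**

5.1. *Passages and shares.* Suppose that each individual belongs to one of $m$ groups, and that group $c$ follows the trajectory $X(c,t)=(t,Z(c,t))$. The model of Section 2 holds conditionally on the trajectories. Let $\mathcal E=\{1,\dots,m\}\times[0,1]$, and call its points *passages*. Take $I_0\subset(0,1)$ and put $\mathcal E_I=\{e:X(e)\in I\}$. The measure $\mu$ is the image under $X$ of $\rho(e)\,de$ on $\mathcal E_I$, where $\rho(c,t)$ is $\omega^2\alpha$ times the probability of being in group $c$ and at risk at $t$. With a dot for the time derivative, we use the version

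$$\mu_j(x)=\sum_e\rho(e)/|\dot X_j(e)|, \tag{7}$$

where the sum is over passages with $X_j(e)=x$, $\rho(e)>0$ and all other coordinates interior to their intervals.

(A5) $Z=Z^0+\Xi$, where $Z^0$ is an arbitrary random element of $C^2(\mathcal E;\mathbb R^d)$ and $\Xi$ is an independent centered Gaussian element of that space. For some integer $r\ge2$, every smooth $\phi$ supported in the interior of $\mathcal E$ belongs to the Cameron–Martin space $H$ of $\Xi$, with $\|\phi\|_H\le C\|\phi\|_{C^r}$.

(A6) The function $\rho$ is continuous on $\mathcal E_I$, no $\dot X_j$ vanishes on its support, and (7) is positive on $I_j$ for every $j$.

Condition (A5) holds if the coordinates of $\Xi$ are independent Matérn processes of smoothness greater than two, multiplied by any positive constant. The main parts $Z^0$ of the trajectories may depend on each other in any way. If a trajectory turns inside $I$, (A6) requires the data near the turning point to be thinned out.

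For $e\in\mathcal E_I$ with $\rho(e)>0$, define the *share*

$$\pi_j(e)=\frac{\rho(e)}{|\dot X_j(e)|\,\mu_j(X_j(e))}.$$

This is the fraction of the information at the level $X_j(e)$ that comes from the single crossing $e$. Let $\overline\pi_j$ and $\underline\pi_j$ be its supremum and infimum.

5.2. *The threshold.*

THEOREM 3. *Suppose that* (A5) *holds. With probability one, the following is true for every $\rho$ that satisfies* (A6). *Conditions* (A2) *and* (A4) *hold, and:*

(a) *If $\sum_l\overline\pi_l<1$, then* (A3) *holds, and for almost every $x$,*

$$1<G_j(x)\le\frac{1-\overline\pi_j}{1-\sum_l\overline\pi_l}.$$

(b) *If $\rho>0$ on $\mathcal E_I$, then for almost every $x$,*

$$G_j(x)\ge\frac{1-\underline\pi_j}{1-\sum_l\underline\pi_l}\quad\text{when }\sum_l\underline\pi_l<1,\qquad G_j(x)=\infty\quad\text{otherwise}.$$

Under (A1) and the condition in (a), the estimator (4) therefore converges at the one-dimensional rate and is efficient, but it does not match the oracle. In the idealized case where all shares equal $1/s$, the two bounds coincide at $(s-1)/(s-1-d)$. The theorem does not decide stability when $\sum\underline\pi_l<1\le\sum\overline\pi_l$, and it gives no numerical value for $\kappa$.

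Three groups can suffice for any number of markers. Take $Z^0_j(c,t)=\sin(\lambda t+\phi_{cj})$ with generic phases, and $I_j=[-1+a,1-a]$ with $a$ small. At every time at least two groups have all their markers interior, so $\overline\pi_0\le1/2$ when $\rho$ is constant. Every marker level is crossed of the order of $\lambda$ times at equal speeds, so $\overline\pi_j=O(1/\lambda)$ for $j\ge1$. For large $\lambda$ the condition in (a) holds, and it survives a small perturbation $\Xi$. Condition (A3) then holds for every $\rho$ that is bounded below.

Some condition such as (A5) is needed, even when the shares are small. For finitely many onset dates, $Z(c,t)=t-a_c$, Dirichlet's theorem gives arbitrarily large $\lambda$ with every $\lambda a_c$ close to a multiple of $2\pi$. The functions $\cos\lambda x_0-\cos\lambda x_1$ then violate (A3).

## APPENDIX

Constants $C$ and $c$ may change from line to line. An unmarked norm is the Lebesgue $L_2$ norm, the $\ell_2$ norm or an operator norm. For additive $f$, (A2) gives $\|f\|_\mu\le C\|f\|$, and (A3) gives the reverse inequality.

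**Preliminary results.**

LEMMA 1. *Let $\tau$ be a finite measure in the plane with absolutely continuous first marginal, and put $Q(x,b)=b^{-1}\sup_y\tau([x-b,x+b]\times[y-b,y+b])$. Then $Q(x,b)\to0$ for almost every $x$ if and only if $\tau$ vanishes on all sets of finite length.*

PROOF. By the density theorem [Mattila (1995), Theorem 6.9], $\tau$ vanishes on sets of finite length if and only if $\tau(B(z,b))/b\to0$ for $\tau$-almost every $z$, where $B(z,b)$ is a disc. This follows at once from $Q\to0$ almost everywhere.

Conversely, let $A=\{x:\limsup Q(x,b)>a\}$. For any $b_0$, Vitali's theorem covers almost all of $A$ by disjoint intervals of half-length $b_i\le b_0$, each lying under a square of mass at least $ab_i$. Hence

$$a|A|/2\le\tau\Big\{z:\sup_{b\le3b_0}\tau(B(z,b))/b\ge a/3\Big\}.$$

The right side tends to zero with $b_0$. □

Put $L_b^o=(b/V_j^o(x))^{1/2}L_b$, and let $1_o$ be the unit vector at $o=(j,x)$.

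LEMMA 2. *Assume* (A2) *and* (A4). *For almost every $x$ there are numbers $\lambda_v>0$, $v\in\mathcal C(o)$, with the following property. For every finitely supported $\theta$ there is an additive function $f_b$, a fixed finite linear combination of the bumps $b^{-1/2}k((\cdot-v)/(\lambda_vb))$, such that as $b\to0$,*

$$\|f_b\|_\mu^2\to\langle\theta,(\mathrm{Id}+R)\theta\rangle,\qquad L_b^o(f_b)\to\theta_o, \tag{8}$$

*and, for each fixed $K$,*

$$\limsup_{b\to0}\ \sup_{f\in\mathcal S_{b/K},\,\|f\|\le1}|\langle f_b,f\rangle_\mu-L^o_b(f)|\le C\|(\mathrm{Id}+R)\theta-1_o\|. \tag{9}$$

*Without* (A4), *the same holds with $\mathcal C(o)=\{o\}$ and $R=0$ at every Lebesgue point of $\mu_j$ that satisfies* (5).

PROOF. Represent $f$ by $F=(\mu_l^{1/2}f_l)_l\in\bigoplus L_2(I_l)$. Then $\|f\|^2_\mu=\langle F,(\mathrm{Id}+T^1+T^0)F\rangle$, where $T^1$ and $T^0$ come from the two parts of the bivariate marginals.

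The critical values of a $C^1$ function form a null set. By (A2) and (A4), the one-dimensional parts are therefore carried by disjoint Borel pieces of the graphs of countably many $C^1$ diffeomorphisms $\phi_s$ between open intervals. A change of variables gives

$$T^1F=\sum_sa_s|\phi_s'|^{1/2}F\circ\phi_s,$$

where $a_s(v)=R(v,\phi_s(v))$ on the $s$th piece and $a_s=0$ elsewhere. Let $p_S(v)$ be the conditional mass at $v$ of the pieces with $s>S$ that end at $v$. By the Cauchy–Schwarz inequality, the corresponding tail of the series has squared norm at most $C\int F^2p_S$. Also $p_S\downarrow0$.

Discard the following values:

- those that are not Lebesgue points of all the functions $\mu_l$, $a_s$ and $p_S$;
- the endpoints of the intervals involved;
- those at which (5) fails for the measures $\mu^0$;
- those fixed by a composition of the $\phi_s^{\pm1}$ whose derivative there is not one.

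The third set is null by Lemma 1. The fourth is countable, since such fixed points are isolated. Discard also the images of these sets under all compositions. The discarded set is still null.

For a remaining $o$, the number $\lambda_v=|\phi'(o)|$ is the same for every composition $\phi$ taking $o$ to $v$. Let $\psi_v$ be $k((\cdot-v)/(\lambda_vb))$, normalized in $L_2$. Any finitely many of these functions are orthonormal for small $b$. If $\phi_s(v)=v'$, the $s$th term of $T^1$ sends $\psi_{v'}$ to $a_s(v)\psi_v+o(1)$. The tail sends $\psi_{v'}$ to a function of squared norm at most $Cp_S(v')+o(1)$.

By (5) for $\mu^0$ we have $\langle\psi_v,T^0\psi_{v'}\rangle\to0$. Now let $F$ represent $f\in\mathcal S_h$, with $\sum\|f_l\|\le C\|f\|$. Let $J$ be the support of $\psi_v$, and let $B$ run over the spline cells. Then

$$|\langle F,T^0\psi_v\rangle|\le C(bh)^{-1/2}\|f\|\Big\{\sum_B\mu^0(J\times B)^2\Big\}^{1/2}=o(1)\,K^{1/2}\|f\|,$$

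because the masses $\mu^0(J\times B)$ are uniformly $o(b)$ and their sum is $O(b)$.

Take $f_b=\sum_v\theta_v\psi_v/\mu(v)^{1/2}$, where $\mu(v)$ is the marginal density at $v$. Note that $L_b^o(f)=\langle\psi_o,F\rangle+o(1)\|F\|$. Letting $b\to0$ and then $S\to\infty$ gives (8) and (9). For the last assertion, treat the whole of each $\mu_{jl}$ as $\mu^0$ was treated. □

LEMMA 3. *Assume* (A1)–(A3) *and fix $\varepsilon$. With probability tending to one* (2) *has a unique solution. In $L_2$ it satisfies $\widetilde g=g+\zeta+o_P(n^{-1/2})$, where $E\langle\zeta,f\rangle^2\le C\|f\|^2/(\varepsilon n)$ for all $f$.*

PROOF. Let $B$ be a vector of functions forming an orthonormal basis of $\mathcal S_{h_0}$. Its dimension is $p\asymp n^{3/10}$, and $\sup|B|^2\le Cp$. The spline interpolant $g^\circ$ of $g$ has uniform error $O(n^{-3/5})$. Equation (2), divided by the subsample size, sets the gradient of a concave function equal to zero.

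On the ball of radius $(p/n)^{1/2}\log n$ about $g^\circ$, the negative Hessian equals $\Sigma_0+O_P(pn^{-1/2}\log n)$ in operator norm, where $\Sigma_0=\int BB^\top\Psi'(g)\,d\nu$. To see this, bound the sampling error by its second moment in Frobenius norm, and bound the variation of $\Psi'$ by using $\sup|B|$. By (A2) and (A3), the eigenvalues of $\Sigma_0$ are bounded above and below.

The gradient at $g^\circ$ is $U+O_P(n^{-3/5})$, where $U$ is the average of the vectors $\int B(X_i)\,dM_i$. The covariance of $U$ is at most $C/(\varepsilon n)$ times the identity. By concavity the root lies in the ball. Its coefficients differ from those of $g^\circ$ by $\Sigma_0^{-1}U+O_P(n^{-3/5}+p^{3/2}n^{-1}\log^2n)$, and this remainder is $o_P(n^{-1/2})$. □

PROOF OF THEOREMS 1 AND 2. The last assertion of Theorem 1 is Lemma 1.

*Lower bounds.* A local perturbation tends to zero uniformly. A Taylor expansion gives

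$$\log\frac{dP_{n,f_n}}{dP_{n,0}}=\sum_i\int(f_n\omega)(X_i)\,dM_i-\frac n2\|f_n\|_\mu^2+o_P(1),$$

and the martingale satisfies the Lindeberg condition. Let $f_b$ be a combination of boundedly many bumps of height $O(b^{-1/2})$ and width of order $b$. Then $tn^{-1/2}f_b$ is a local perturbation for each real $t$. Apply the convolution theorem [van der Vaart (1998), Chapters 8 and 9] to this one-parameter family. It shows that the limit law of a regular estimator has a centered normal factor with variance

$$V_j^o(x)\lim L_b^o(f_b)^2/\|f_b\|_\mu^2,$$

along any subsequence on which numerator and denominator converge, the latter to a positive limit.

By (8), such factors exist with variances approaching $V_j^o(x)G_j(x)$. Lévy's continuity theorem gives a factor with the limiting variance when that is finite. No probability law has normal factors of unbounded variance. This proves Theorem 2(a).

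Suppose that (5) fails. Along a subsequence, a square of half-side $b/2$ centered at some $(x,y_n)$ has $\mu_{jl}$-mass at least $cb$. Take

$$f_b=b^{-1/2}\{k((x_j-x)/b)-a\,k((x_l-y_n)/b)\}.$$

Then $L_b^o(f_b)^2\to\mu_j(x)\|k\|_2^2$, whereas $\|f_b\|_\mu^2\le\mu_j(x)\|k\|_2^2-ca+Ca^2+o(1)$. For small $a>0$ the normal factor has variance greater than $V_j^o(x)$. This proves necessity in Theorem 1.

*The weight function.* We prove both attainability statements together, setting $G_j(x)=1$ under (5). Let $\varphi^*\in\mathcal S_h$ satisfy $\langle\varphi^*,f\rangle_\mu=L_b(f)$ on $\mathcal S_h$. Let $\varphi$ solve (3) with $\mu$ in place of $\widehat\mu$. It is the feasible point nearest to $\varphi^*$ in $L_2(\mu)$.

By (8), (A2) and (A3), $\mathrm{Id}+R$ is bounded and has a bounded inverse. Choose a finitely supported $\theta$ close to $(\mathrm{Id}+R)^{-1}1_o$. The spline interpolant of $(V_j^o(x)/b)^{1/2}f_b$ has components of $L_1$ norm at most $C_\theta$, so it is feasible for large $K$. By (9), its distance from $\varphi^*$ is at most

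$$b^{-1/2}\{C\|(\mathrm{Id}+R)\theta-1_o\|+C_\theta K^{-2}+o(1)\}.$$

Together with (8), this gives

$$\lim_{K\to\infty}\limsup_{n\to\infty}\Big\{b^{1/2}\|\varphi-\varphi^*\|+\big|b\|\varphi\|_\mu^2-V_j^o(x)G_j(x)\big|\Big\}=0. \tag{10}$$

Now fix $K$ and $\varepsilon$. As in Lemma 3, the ratio $\int f^2d\widehat\mu/\int f^2d\mu$ tends to one in probability, uniformly on $\mathcal S_h$. Strong convexity then gives $\|\widehat\varphi-\varphi\|=o_P(b^{-1/2})$.

*The expansion.* Projection onto linear splines is bounded in the supremum norm [Ciesielski (1963)], so $\|\Pi g-g\|_\infty\le Ch^2$. By Lemma 3, $D=\bar g-g$ satisfies $\|D\|=O_P(n^{-2/5})$ and $\|D\|_\infty=O_P(n^{-3/10})$.

Condition on the first two parts of the sample. The compensator of the sum in (4) has mean $-\langle\widehat\varphi,D\rangle_\mu+O(\|\widehat\varphi\|\|D\|\|D\|_\infty)$ and variance $O(\|\widehat\varphi\|^2\|D\|^2_\infty/n)$. Hence

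$$\widehat g_j(x)-L_b(g)=\frac1{n_3}\sum_i\int(\varphi\omega)(X_i)\,dM_i+L_b(D)-\langle\widehat\varphi,D\rangle_\mu+o_P((nb)^{-1/2}).$$

Split $D$ into $\Pi g-g$ and $\Pi(\widetilde g-g)$. By the $L_1$ constraint, the first part contributes at most $CKh^2\le CK^{-1}(nb)^{-1/2}$. The second contributes $\langle\varphi^*-\widehat\varphi,\Pi(\widetilde g-g)\rangle_\mu$. Lemma 3 applies to this term because $\widehat\varphi$ and $\widetilde g$ are independent. Therefore

$$(nb)^{1/2}\{\widehat g_j(x)-L_b(g)\}=(b/n)^{1/2}\sum_{i=1}^n\int(\varphi\omega)(X_i)\,dM_i+r_n+o_P(1), \tag{11}$$

where $Er_n^2\le C(K^{-2}+\varepsilon+\varepsilon^{-1}b\|\varphi-\varphi^*\|^2)$.

Let $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. A diagonal argument gives sequences $K_n\le\log n$ and $\varepsilon_n$ along which both remainders in (11), and the expression in braces in (10), tend to zero. Since $\|\varphi\|_\infty\le C(bh)^{-1/2}$, the leading term is asymptotically $N(0,V_j^o(x)G_j(x))$.

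Under a local perturbation, Le Cam's third lemma, applied along subsequences, shifts this law by the limit of $(nb)^{1/2}\langle\varphi,f_n\rangle_\mu$. Splitting $f_n$ into $f_n-\Pi f_n$ and $\Pi f_n$ gives

$$(nb)^{1/2}|L_b(f_n)-\langle\varphi,f_n\rangle_\mu|\le C/K_n+Cb^{1/2}\|\varphi-\varphi^*\|\to0 .$$

Thus the estimator is regular. □

**Results for shared markers.** Consider a tree whose vertices are alternately values and passages. Each passage is adjacent to one value of each type $0,\dots,d$. Each value $v$ has finitely many adjacent passages, with positive shares $\pi_v(e)$ that sum to one. For a vector $\theta$ on the values, put $u_e=\sum_{v\sim e}\pi_v(e)^{1/2}\theta_v$. For a value $o$ of type $j$, put $G=\sup_\theta\theta_o^2/\sum_eu_e^2$.

LEMMA 4. *Let $q_l>0$, $\sigma=\sum_lq_l<1$ and $\eta=(1-\sigma)/2$.*

(a) *If all shares of type $l$ are at most $q_l$, for every $l$, then $G\le(1-q_j)/(1-\sigma)$. Moreover, $\sum_{e\ne e_0}u_e^2\ge\eta^2\|\theta\|^2\ge\eta^2u_{e_0}^2$ for every passage $e_0$.*

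(b) *If all shares of type $l$ are at least $q_l$, for every $l$, then $G\ge(1-q_j)/(1-\sigma)$.*

PROOF. Root the tree. At a passage $e$ whose parent has type $p$, write $z_0,\dots,z_d$ for the summands of $u_e$. For $a>0$, the Cauchy–Schwarz inequality gives

$$\frac{u_e^2}a+\sum_{l\ne p}\frac{z_l^2}{q_l}\ge\frac{z_p^2}{a+\sigma-q_p}.$$

Let $\pi_v^\uparrow$ be the share of the parent passage of $v$, with $\pi^\uparrow_v=0$ at the root. Let $q_v$ be the $q_l$ of its type. Summing over passages other than the root,

$$\frac1a\sum u_e^2\ge\sum_v\theta_v^2\Big\{\frac{1-\pi_v^\uparrow}{a+\sigma-q_v}-\frac{\pi_v^\uparrow}{q_v}\Big\}. \tag{12}$$

First take the root $o$ and $a=1-\sigma$. The braces equal $1/(1-q_j)$ at $o$ and have the sign of $q_v-\pi_v^\uparrow$ elsewhere. This gives the upper bound on $G$. Next take the root $e_0$ and $a=\eta$. In case (a) all the braces are then at least $\eta$, and $u_{e_0}^2\le\sigma\|\theta\|^2$. This completes (a).

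For (b), return to the first choice. Define $\theta$ outward from $\theta_o=1$ by $z_l=-q_lz_p/(1-q_p)$. For $v\neq o$, the squares at the values one generation below $v$ sum to at most $\theta_v^2(\sigma-q_v)/(1-q_v)\le\sigma\theta_v^2$. So $\theta\in\ell_2$, and equality holds in (12). Approximating $\theta$ by finitely supported vectors proves (b). □

From now on we condition on $Z^0$. Fix finitely many disjoint closed arcs $\beta^+$ in the interior of $\mathcal E$ and closed arcs $\beta\subset\operatorname{int}\beta^+$, all with rational endpoints. Fix also an integer $A\ge2$. Call $Z$ *tame* if $\|Z\|_{C^2}<A$ and every $|\dot X_j|$ exceeds $1/A$ on the arcs $\beta^+$. There are countably many such choices, so almost sure statements hold for all of them at once. Constants may depend on the choice.

LEMMA 5. (a) *Suppose that $h_1,\dots,h_s\in H$ satisfy $\|\sum y_ih_i\|_H\le|y|$ for all $y\in\mathbb R^s$. On an enlarged probability space, $Z=Z'+\sum\xi_ih_i$, where the $\xi_i$ are independent standard normal variables, independent of $Z'$.*

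(b) *Take $s$ evaluations $Z_j(e)$ on the arcs, with those of the same marker at least $\epsilon$ apart, $\epsilon\le1$. Their joint density is at most $(C\epsilon^{-r})^s$.*

PROOF. The Gaussian linear functionals of $\Xi$ associated with the $h_i$ have covariance matrix at most the identity. Add an independent normal vector to make it the identity, and call the result $\xi$. Then $E\xi_i\Xi=h_i$, so $\Xi-\sum\xi_ih_i$ is uncorrelated with $\xi$. This proves (a). For (b), apply (a) to disjoint bumps of width $c\epsilon$ and height $c\epsilon^r$. □

Let $\Sigma$ be the complete bipartite graph between the arcs and the coordinates $0,\dots,d$. A *diagram* is a finite connected graph with a graph map to $\Sigma$. It is *reduced* if the map is locally injective. Its *rank* is its number of independent cycles. A *bicycle* is a reduced diagram of rank two with no vertex of degree one.

An *$\epsilon$-realization* labels each vertex over an arc by a passage in $\beta^+$, and each vertex over a coordinate by a real number. It requires $|X_j(e)-y|\le\epsilon$ whenever a label $e$ is adjacent to a label $y$ of coordinate $j$. The *passage graph* joins each passage in the arcs $\beta^+$ to its $d+1$ values.

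We use the folding operation of Stallings (1983). If two edges at a vertex have the same image in $\Sigma$, identify them and keep one of the two labels at their other ends. For tame $Z$ these labels differ by at most $C\epsilon$. Thus a diagram with $\ell$ edges and an $\epsilon$-realization folds to a reduced diagram with a $C^\ell\epsilon$-realization, whose labels are among the original ones. Its rank is the rank of the image of the original fundamental group in $\pi_1(\Sigma)$. We also use the fact that a locally injective map of connected graphs is injective if it is onto on fundamental groups.

LEMMA 6. *Almost surely, if $Z$ is tame, the following hold.*

(a) *For all large $\ell$, no bicycle with at most $\ell$ edges has an $\exp(-\exp\ell^{1/4})$-realization.*

(b) *Every component of the passage graph has at most one cycle, and the component of almost every value is a tree.*

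PROOF. Fix a bicycle with $s\le\ell$ edges, of which $s_0$ belong to the time coordinate. It has $s-1$ vertices. Consider $\epsilon$-realizations whose passages are $\epsilon'$-separated, where $\epsilon\ll\epsilon'$, and round their labels to a grid of spacing $\epsilon$.

Each time edge determines its passage up to $O(1)$ choices, and a passage has at most one time edge. So there are at most $C^\ell\epsilon^{-(s-1-s_0)}$ candidate labelings. By Lemma 5(b), each satisfies the other $s-s_0$ constraints with probability at most $(C\epsilon\epsilon'^{-r})^{s-s_0}$. There are at most $C^\ell$ bicycles. The probability that $Z$ is tame and one of them has such a realization is therefore at most

$$C^\ell\epsilon\,\epsilon'^{-r\ell}. \tag{13}$$

To treat passages that are not separated, define a *round* as follows. Identify two vertices of a bicycle that lie over the same arc, and fold. The result has minimum degree at least two and rank at least two, and the old bicycle maps onto it in a locally injective way. If its rank is two, it is the new bicycle. Otherwise take a connected subgraph of rank three and minimum degree at least two. This consists of at most six chains between branch points. Deleting the longest chain and pruning leaves a new bicycle with at most $5/6$ of the edges.

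We claim that at most $C\log^2\ell$ successive rounds are possible. Consider a run of rounds of the first kind during which the number of edges stays above half its initial value. Some edge of the last graph has exactly one preimage in every graph of the run. Delete it and its preimages. Each graph then has one or two components, each containing exactly one cycle.

In each round of the run, either the two components merge, or some component maps noninjectively. In the second case its cycle winds at least twice around the image cycle, so that cycle length is at least halved. Cycle lengths never increase, so the run has at most $2\log_2\ell+1$ rounds. After a maximal run and one more round, the number of edges is at most $5/6$ of its initial value. This proves the claim.

Let $t=O(\log^2\ell)$ exceed the possible number of rounds. Put $\epsilon_t=e^{-\ell^2}$ and $\epsilon_s=\epsilon_{s+1}^{3r\ell}$. By (13) and the Borel–Cantelli lemma, for large $\ell$ and all $s<t$, every $\epsilon_s$-realization of a bicycle has two passages within $\epsilon_{s+1}^2$. A round applied to them produces a bicycle with an $\epsilon_{s+1}$-realization. An $\epsilon_0$-realization would thus allow $t$ rounds, which is impossible. Since $\log\log(1/\epsilon_0)=O(\log^3\ell)$, (a) follows.

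The first part of (b) follows from (a). For the second, fix a value. A reduced diagram of rank one with that label prescribed again has one more constraint than free labels, so (13) applies. Let $\epsilon\to0$, then $\epsilon'\to0$, and use Fubini's theorem. □

We next compare operators along the trajectories with operators on trees. Extend each $X_j|_{\beta^+}$ affinely to a $C^1$ diffeomorphism of the line. A path $\gamma$ in $\Sigma$ then defines a composition $f_\gamma$ of these maps and their inverses, and a unitary operator $U_\gamma F=|f_\gamma'|^{1/2}F\circ f_\gamma$. A path is *reduced* if it never backtracks. A *walk* is the sequence $y_0,y_1,\dots$ of images of a point along a reduced path. It is *interior* if all its passages lie in the arcs $\beta$.

Let $T$ be a polynomial in the operators $aU_\gamma$ and their adjoints, where $\gamma$ is an edge leaving an arc $\beta$ and $a$ is continuous and supported in $\beta$. It acts on $L_2$ of one copy of $[-2A,2A]$ for each vertex of $\Sigma$. Multiplying out gives a finite sum $T=\sum c_\gamma U_\gamma$ over reduced paths. For nonempty $\gamma$, the coefficient $c_\gamma(y)$ vanishes unless the walk from $y$ is interior.

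The reduced paths leaving the vertex of $y$ form a tree. On $\ell_2$ of this tree define

$$T_y(\gamma,\gamma\gamma')=c_{\gamma'}(f_\gamma(y)),$$

where the product $\gamma\gamma'$ is taken in reduced form. The map $T\mapsto T_y$ preserves sums, products and adjoints. Write $\|T\|_{\rm ess}$ for the distance from $T$ to the compact operators.

LEMMA 7. *Almost surely, if $Z$ is tame, every such $T$ satisfies $\|T\|_{\rm ess}\le\sup_y\|T_y\|$.*

PROOF. *Step 1: Frequency bands.* Let $\mathsf E_s$ average over dyadic intervals of length $2^{-s}$, and put $\Delta_i=\mathsf E_{4^{i+1}}-\mathsf E_{4^i}$. With BV denoting bounded variation,

$$\|(\mathrm{Id}-\mathsf E_s)F\|\le2^{-s/2}\|F\|_{BV},\qquad\|\mathsf E_sF\|_{BV}\le C2^s\|F\|. \tag{14}$$

Hence, if $S$ and $S^*$ have norm at most $V$ as operators on BV,

$$\Big\|S\Delta_i-\sum_{|i'-i|\le1}\Delta_{i'}S\Delta_i\Big\|\le CV2^{-4^{i-1}}. \tag{15}$$

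For $T$ with Lipschitz coefficients these errors are summable operators of finite rank. So $\|T\|_{\rm ess}\le3\limsup\|T\Delta_i\|$.

We show for each fixed such $T$ that, almost surely, $\sup_y\|T_y\|<1$ implies $\limsup\|T\Delta_i\|\le1$. Applying this to rational multiples of the powers of $T^*T$ removes the factor 3. A countable dense set of coefficients then gives the lemma.

*Step 2: Splitting off fine noise.* Let $T$ have degree $\ell_0\ge1$, and put $\ell=2\ell_0i^2$ and $\delta=2^{-2^i}$. Then $e^{C\ell}\delta^c\to0$, while any power of $1/\delta$ is negligible against $2^{4^{i-C}}$.

*Cells* are the dyadic intervals of length $\delta$ on the arcs. For a cell $a$, take a smooth bump $\phi_a$ equal to one on $a$ and supported on $a$ and its two neighbors. By Lemma 5(a),

$$Z_j=Z'_j+\delta^{r+4}\sum_a\xi_{a,j}\phi_a,\qquad j=1,\dots,d.$$

Almost surely $\max|\xi_{a,j}|\le1/\delta$ for large $i$, and then $\|Z-Z'\|_{C^2}\le C\delta$. Corresponding walks of length at most $\ell$ for $Z$ and $Z'$ differ by at most $e^{C\ell}\delta$.

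A *symbol* of length $h\le\ell$ is a matrix-valued function $c$ of the $Z'$-walks of length $h$ that vanishes on walks that are not interior. Its matrix size and Lipschitz constant are at most $e^{C\ell}$. For $0\le s\le h$, arrange its values on the walks with $y_s=y$ in a block matrix $c[s,y]$. Rows are indexed by the first $s$ edges and columns by the remaining edges, with zeros where the concatenation backtracks. We require $\|c[s,y]\|\le1$ for all $s$ and $y$.

Consider the coefficients of a given length in $(T^*T)^{i^2}$. For $Z$, the matrix $c[s,y]$ is the submatrix of $(T_y^*T_y)^{i^2}$ between two spheres about the root, with its block diagonal removed. The blocks correspond to the first edge from the root. Its norm is therefore at most $2\|T_y\|^{2i^2}$. Passing to $Z'$ changes it by at most $e^{C\ell}\delta$.

Consequently, on the event under consideration, the following hold almost surely for large $i$:

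- $Z'$ is tame;
- the coefficients of each positive length in $(T^*T)^{i^2}$, computed from $Z'$, form a symbol;
- no bicycle with at most $6\ell$ edges has a $\delta^{1/3}$-realization for $Z'$.

The last property follows from Lemma 6. Fix $Z'$ with these properties and condition on $\max|\xi_{a,j}|\le1/\delta$. The $\xi_{a,j}$ remain independent. All expectations below are conditional ones.

*Step 3: Counting walks.* Let $B$ be the union of the cells containing a passage of a $\delta^{1/2}$-realization, for $Z'$, of a reduced cycle with at most $\ell$ edges. Consider $Z$-walks of length at most $\ell$ whose passages lie in the arcs $\beta^+$. We claim:

(i) From any point, at most $2\ell+1$ walks end in a given cell, and at most $2\ell+1$ end in $B$.

(ii) A walk that avoids $B$ has no two passages within $3\delta$ of each other.

For (i), consider closed paths with at most $3\ell$ edges that have a $C\delta^{1/2}$-realization based at the starting point. Any two of them commute in $\pi_1(\Sigma)$. Otherwise, joined at the base point, they would fold to a diagram containing a forbidden bicycle. They therefore generate a cyclic group, which acts on the covering tree of $\Sigma$.

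Walks ending in the same cell have endpoints in a single orbit of this group. A walk ending in $B$ conjugates a reduced cycle into the group, so its endpoint lies on the group's axis. An orbit or an axis has at most $2\ell+1$ points in a ball of radius $\ell$. This proves (i).

For (ii), the part of the walk between two close passages would fold to a diagram of rank one. Its cycle would have a $C^\ell\delta$-realization labeled by points of the walk, so the walk would meet $B$.

*Step 4: Removing the cycles.* Given a symbol $c$ and a position $s$, called the anchor, define the *admissible operator*

$$SF(y_0)=\sum_\gamma c(\mathbf y')\prod_tm_t(y_t)\;U_\gamma F(y_0).$$

Here $(y_t)$ is the $Z$-walk from $y_0$ along $\gamma$, and $\mathbf y'$ is the $Z'$-walk along $\gamma$ that agrees with it at position $s$. On the arcs, each mask $m_t$ is the indicator of a nonrandom union of cells in the $\beta^+$. On the coordinate axes it is one.

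Changing the anchor changes $S$ by at most $e^{C\ell}\delta$. Up to an error of this size and a multiplication operator of norm at most one, $(T^*T)^{i^2}$ is a sum of $\ell$ admissible operators. We have $\|S\|\le C_0^{h+1}$, where $C_0$ depends only on $\Sigma$. The BV norms of $S$ and $S^*$ are at most $e^{C\ell}/\delta$.

Cutting the walks at the anchor gives $S=\mathcal L\,c[s,\cdot]\,\mathcal R$. The operator $\mathcal R$ sends $F$ to the vector of masked functions $U_{\gamma_2}F$, indexed by the final parts $\gamma_2$. The operator $\mathcal L$ sums the masked functions $U_{\gamma_1}F_{\gamma_1}$ over the initial parts $\gamma_1$. By (i) and the Cauchy–Schwarz inequality,

$$\|\mathcal L1_a\|^2\le2\ell+1,\qquad\|1_a\mathcal R\|^2\le2\ell+1, \tag{16}$$

when $a$ is a cell or $a=B$.

Put $S_1=\mathcal Lc[s,\cdot]$ and $S_2=c[s,\cdot]\mathcal R$. These are admissible operators of lengths $s$ and $h-s$, because the block matrices of their symbols are block matrices of $c$. Adjoints of admissible operators are also admissible.

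Group the walks that meet $B$ by their first visit, and anchor there. By (16), together they contribute norm at most $C\ell^2$. It remains to treat operators whose masks all vanish on $B$.

*Step 5: Halving the length.* Fix an integer $J$. For $t\le J$, let $\Phi_t$ be the supremum of $E\|S\Delta_{i'}\|$ over such operators of length at most $2^{-t}\ell+4$ and over $|i'-i|\le t$. The constants in $e^{C\ell}$ may increase with $t$. We prove that

$$\Phi_t\le C_J2^i\ell^{3/2}\Phi_{t+1}+C_J,\qquad t<J. \tag{17}$$

Lengths at most eight are covered by the constant. For longer operators, (15) reduces the problem to bounding $E\|\Delta_{i''}S\Delta_{i'}\|$ with $|i''-i'|\le1$.

Of any three consecutive edges in a reduced path, at least one belongs to a marker rather than to time. Split $S$ into $O(1)$ pieces according to its three middle edges. This only selects rows or columns of the block matrices. In each piece, a passage $y_s$ with $|s-h/2|\le2$ adjoins an edge of a fixed marker $j\ge1$. Anchor at $s$. Taking adjoints if necessary, assume that this edge follows $y_s$.

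Declare each cell *active* independently with probability $1/\ell$. Retain a walk if the cell of $y_s$ is active and no other cell containing or adjacent to one of its passages is active. By (ii), all contributing walks are retained with the same probability, which is at least $c/\ell$. At the cost of a factor $C\ell$, we may therefore fix the active set and keep only the retained walks. This is a change of masks.

Now condition also on all the $\xi$ except the $\xi_{a,j}$ with $a$ active. The operator is $\sum_aD_a$, where

$$D_a=\Delta_{i''}\mathcal L1_aS_2\Delta_{i'}=\Delta_{i''}S_11_a\mathcal R\Delta_{i'}.$$

A retained walk meets the active bumps only at $y_s$. Since $X_j$ is monotone on each arc, the image of the unaffected cells and the inverse of $X_j$ on that image do not depend on the active variables. So $D_a$ depends only on $\xi_{a,j}$, and the $D_a$ are independent.

Their means are negligible. The edge before $y_s$ belongs to another coordinate, so $S_11_a$ is nonrandom. The operator $\mathcal R^*1_a$ first transports a function from $a$ to the axis of marker $j$, where $\xi_{a,j}$ merely translates it by $\delta^{r+4}\xi_{a,j}$. Averaging convolves it with a density of variation $O(\delta^{-r-4})$. The remaining transports are nonrandom and increase the BV norm by a factor of at most $e^{C\ell}/\delta$. By (14),

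$$\sum_a\|ED_a\|\le\delta^{-C}2^{-4^{i-J}/2}.$$

For fixed $n_1\times n_2$ matrices and independent random signs $\varsigma_a$, Theorem 4.1.1 of Tropp (2015) gives

$$E\Big\|\sum\varsigma_aD_a\Big\|\le\{2\log(n_1+n_2)\}^{1/2}\max\Big\{\Big\|\sum D_a^*D_a\Big\|,\Big\|\sum D_aD_a^*\Big\|\Big\}^{1/2}.$$

Here the logarithm is at most $C_J4^i$. The cells are disjoint, so (16) yields

$$\Big\|\sum D_a^*D_a\Big\|\le(2\ell+1)\|S_2\Delta_{i'}\|^2,\qquad\Big\|\sum D_aD_a^*\Big\|\le(2\ell+1)\|S_1^*\Delta_{i''}\|^2 .$$

Both $S_2$ and $S_1^*$ have length at most $2^{-t-1}\ell+4$. Symmetrization now gives (17).

*Step 6: Conclusion.* Iterating (17) and using $\Phi_J\le C_0^{2^{-J}\ell+5}$, we obtain

$$E\|(T^*T)^{i^2}\Delta_i\|\le e^{C_Ji}\,C_0^{2^{-J}\ell}.$$

By Markov's inequality and the Borel–Cantelli lemma, the norm is eventually at most $i^2$ times this bound. The spectral theorem and Jensen's inequality give $\|T\Delta_i\|^{2i^2}\le\|(T^*T)^{i^2}\Delta_i\|$. Hence $\limsup\|T\Delta_i\|\le C_0^{2^{-J}\ell_0}$. Let $J\to\infty$. □

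PROOF OF THEOREM 3. Conditions (A2) and (A4) follow directly from (A6). Choose arcs whose interiors cover the support of $\rho$ and for which $Z$ is tame. Extend $\rho$ continuously, with support inside the arcs.

By Lemma 6(b), the component of almost every value is a tree. For almost every value it also avoids the finitely many passages in the arcs that lie on the boundary of $I$. Keeping the passages in $\mathcal E_I$ with $\rho>0$, we have $\langle\theta,(\mathrm{Id}+R)\theta\rangle=\sum_eu_e^2$. Lemma 4 now gives the bounds on $G_j$. When $\sum\underline\pi_l\ge1$, take $q$ proportional to $\underline\pi$ and let $\sum q_l\uparrow1$. It remains to prove (A3) in case (a).

*Tapering.* Choose $q_l>\overline\pi_l$ with $\sum q_l<1$. Put $\chi_l=\min\{1,s\operatorname{dist}(\cdot,I_l^c)\}$, and

$$w=\rho\prod_l\chi_l(X_l),\qquad w_j=\rho\prod_{l\ne j}\chi_l(X_l),\qquad\mu_j^{s}(x)=\sum_{X_j(e)=x}w_j(e)/|\dot X_j(e)| .$$

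The continuous functions $\mu_j^s$ increase to (7). By compactness, for a large integer $s$ we have $\rho/|\dot X_j|<q_j\mu_j^s(X_j)$ on $\mathcal E_I$ for all $j$, the left side being zero where $\rho=0$. These strict inequalities survive if $\rho$ is replaced by a close minorant from a fixed countable family. We may therefore regard $\rho$ and $s$ as nonrandom.

The shares of the weight $w$ are $w_j/\{|\dot X_j|\mu_j^s(X_j)\}\le q_j$. Extend their square roots to continuous functions $a_j$ that vanish where $w_j$ does. For $F\in\bigoplus L_2(I_j)$, put

$$WF=\sum_ja_j|\dot X_j|^{1/2}F_j(X_j).$$

If $F_j=(\chi_j\mu_j^s)^{1/2}f_j$, then $WF=w^{1/2}\sum f_j(X_j)$.

The operator $\Gamma=W^*W$ has identity diagonal blocks. Extend it by the identity outside the $I_j$. Since $a_ja_l$ vanishes unless $w>0$ when $j\neq l$, it is a polynomial of the kind in Lemma 7. Lemma 4(a) gives $\eta^2\le\Gamma_y\le d+1$. Apply Lemma 7 to $(d+1)\mathrm{Id}-\Gamma$. The essential spectrum of $\Gamma$ lies in $[\eta^2,d+1]$, so $W$ has closed range. We now show that its kernel $\mathcal N$, regarded as a set of tuples $(f_j)$, consists of constants.

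*Short arcs are redundant.* Choose a polynomial $P$ for which $\lambda P(\lambda)$ is uniformly close to one on $[\eta^2,d+1]$ and on the nonzero spectrum of $\Gamma$. Then $T=WP(\Gamma)W^*$ is close in norm to the projection onto the range of $W$, and the same is true on the trees. By Lemma 4(a), the diagonal entries of the tree projections are at most $1/(1+\eta^2)$.

Let $T$ have degree $\ell_1$. Call a passage $e$ with $w(e)>0$ *free* if no nonempty interior walk of length at most $\ell_1$ returns to it. For a short arc $a$ about a free passage, $1_aT1_a$ is multiplication by the diagonal entry of the tree operator. With $P$ chosen accurately enough, the compression of the range projection to $a$ therefore has norm less than one. So no nonzero element of the range is supported on $a$.

In other words, $\mathcal N=\mathcal N_a$. Here $\mathcal N_a$ is the set of $(f_j)\in\prod L_2(\chi_j)$ with $\sum f_j(X_j)=0$ almost everywhere on $\{w>0\}\setminus a$.

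*Resampling a redundant arc.* Fix rational arcs $a_0\subset\operatorname{int}a$ and a marker $j$. Let $\phi$ be a smooth perturbation of that marker, supported in $a$ and equal to one on $a_0$. Let $\mathcal B$ be the set of tame $Z$ for which $w>0$ on $a$, $\mathcal N=\mathcal N_a$, and some element of $\mathcal N$ has $f_j$ nonconstant on $X_j(a_0)$. This set is measurable, because the operators defining the two kernels depend strongly continuously on $Z$, so the projections onto the kernels are Borel functions of $Z$.

Along a line $Z+y\phi$ the space $\mathcal N_a$ does not change. Suppose that distinct points $y_i\to y$, and $y$ itself, all give members of $\mathcal B$. Subtract the corresponding equations on $a_0$. For every element of $\mathcal N_a$, the function $f_j$ is invariant under the shifts $y_i-y$ on $X_j(a_0)+y$. It is therefore constant there, a contradiction. So $\mathcal B$ meets each line in a countable set, and $P(\mathcal B)=0$ by Lemma 5(a).

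It follows that, almost surely, each marker component of each element of $\mathcal N$ is locally constant at the value of every free passage. The equation then gives the same for the time component.

*The remaining passages.* Fix an element of $\mathcal N$. Call an interior value *singular* if its component is not almost everywhere constant near it. Consider the graph formed by the singular values and the passages through them with $w>0$. None of these passages is free. By the equation, each has at least two singular values.

Each value of type $l$ has at least $1/q_l$ passages. So it has at least two, and at least three for all but one type. A finite component of this graph would thus have two independent cycles, contrary to Lemma 6(b). An infinite component is also impossible, since a passage that is not free lies within distance $\ell_1$ of the unique cycle in its component of the passage graph. There are therefore no singular values, and $\mathcal N$ consists of constants that sum to zero.

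*Removing the taper.* Since the range is closed, every additive $f$ has a representation with

$$\sum_j\int f_j^2\chi_j\le C\int w\,f(X)^2\le C\int f^2\,d\mu .$$

Each $x\in I_j$, including the endpoints, is crossed by a passage with $w_j>0$. Near that passage, $f_j(X_j)=f(X)-\sum_{l\ne j}f_l(X_l)$, and both $\rho$ and the $\chi_l(X_l)$, $l\neq j$, are bounded below. So the integral of $f_j^2$ over a neighborhood of $x$ in $I_j$ is at most $C\int f^2d\mu$. Finitely many such neighborhoods cover $I_j$, and (A3) follows. □
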